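# On the existence of stationary points for limited shrinkage thresholding with truncation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Limited shrinkage thresholding operator; Iterative hard thresholding; LT-stationary point; NP-hardness

## Abstract

A limited shrinkage thresholding (LST) operator, followed by truncation to the $s$ largest entries, defines the LT-stationary points sought by recent thresholding and ADMM algorithms. We ask whether these points exist. We consider least squares problems in which any $s$ columns are independent, with step sizes below the inverse Lipschitz constant. The operators consist of finitely many continuous, strictly monotone pieces outside their dead zone. In this setting we prove a dichotomy. If the operator is odd and nondecreasing, every problem has an LT-stationary point. Otherwise some problems have none, and deciding existence is NP-hard, even for arbitrarily small restricted isometry constants. When the coordinates use rescaled copies of one operator with different thresholds, only soft thresholding guarantees existence. For operators without downward jumps, existence is restored by ranking the entries by the primitive of the operator. Among continuous scores that vanish on the dead zone and increase to infinity outside it, no other ranking does so.

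## 1. Introduction

Compressed sensing [1] seeks a sparse vector from few linear measurements. When a sparsity level $s$ is known, the usual model is

$$\min_x \tfrac12\|Ax-b\|^2\quad \text{s.t.}\quad \|x\|_0\le s. \tag{1}$$

Iterative hard thresholding [2] alternates a gradient step of length $\tau$ with the truncation $\mathbb H_s$. Beck and Eldar [3] called its fixed points L-stationary and showed that every global minimizer is one when $\tau\|A\|^2<1$. The same reasoning applies when a symmetric penalty is added [4], and the resulting proximal gradient methods converge under the Kurdyka–Łojasiewicz property [5]. In these works stationary points exist because an objective is being minimized. Liu and Barber [6] studied more general thresholding maps through the objective values they reach.

Hu, Hu and Yang [7] replaced the proximal mapping by an LST operator $T$, which only has to vanish on $[-\kappa,\kappa]$ and move each number by at most $\kappa$. Their algorithm ILSTAT is

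$$x^{k+1}\in\mathbb H_s\circ T\big(x^k-\tau A^{\top}(Ax^k-b)\big). \tag{2}$$

Under the restricted isometry property (RIP), they proved that the iterates approach the signal up to a tolerance depending on $\kappa$ and the noise. Li and Wang [8] named the fixed points of (2) LT-stationary points. They used (2) as the inner loop of an ADMM and stated convergence to the corresponding LTP-stationary points for LST operators with closed graph.

A general LST operator comes with no objective, and $\mathbb H_s$ is discontinuous. Hence neither minimization nor Brouwer's theorem directly supplies a fixed point. This raises a question that seems not to have been asked: **for which LST operators do LT-stationary points always exist?**

We answer it for problem (1), for piecewise strictly monotone operators (Assumption 1) and safe instances (Definition 3). There are four results.

(1) Existence always holds exactly when $T$ is odd and nondecreasing, that is, the proximal mapping of an even penalty. The criterion extends to coordinate-dependent operators. It shows that hard, SCAD, MCP and $\ell_p$ ($0<p<1$) thresholding lose the guarantee once two different thresholds are allowed (Theorem 1, Corollaries 1 and 2).

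(2) Whenever the criterion fails, deciding existence is NP-hard, even for nearly orthonormal columns (Theorem 2).

(3) For operators without downward jumps, ranking by $\int_0^tT$ restores existence, and no other continuous score in the sense of Definition 4 does. The resulting algorithm has sufficient descent when the slopes of $T$ stay above a constant larger than $-1$ (Theorems 3 and 4).

(4) For continuous operators with $|T(t)|\le K(|t|-\kappa)_+$, the original LT-stationary points exist if $\tau\|A\|^2\le K^{-3}$ (Theorem 5).

Existence for proximal mappings is essentially known [3,4], as is ranking by the gain of a separable objective [9]. The new parts are the converses, the hardness, and the results for operators that are not proximal. Our energy is the Toland dual [10], equivalently the forward–backward envelope [11], written for a primitive that need not be convex. Game theory has analogous results in which guaranteed existence of equilibria forces a potential [12,13], and the idea of turning an example without equilibrium into a hardness proof appears there too [14].

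Section 2 fixes the setting and Section 3 proves the dichotomy. Section 4 contains the positive results for other operators, Section 5 gives examples, and Section 6 concludes.

## 2. Some preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|x|_{(s)}$ for the $s$th largest magnitude in $x$. The set $\mathbb H_s(u)$ consists of the vectors obtained by keeping $s$ largest entries of $u$ in magnitude, with ties broken in every possible way. The restricted isometry constant of $A$ of order $k$ is $\delta_k$.

**Definition 1** (see [7]). A map $T:\mathbb R\to\mathbb R$ is an LST operator with threshold $\kappa>0$ if $T=0$ on the *dead zone* $[-\kappa,\kappa]$ and $|T(t)-t|\le\kappa$ for all $t$.

The following assumption is in force throughout.

**Assumption 1.** Each operator has finitely many *breakpoints*, including $\pm\kappa$. It is continuous and strictly monotone on each of the resulting open intervals outside the dead zone. At a breakpoint, $T(t)$ denotes the set of the two one-sided limits.

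The graph of $T$ is then closed, as required in [8]. Different pieces may be monotone in different directions. A *downward jump* is a point with $T(t+)<T(t-)$.

**Definition 2.** The *branches* and the *primitive* of $T$ are

$$\varphi^{\pm}(r)=|T(\pm(\kappa+r))|\quad(r>0),\qquad \Phi(t)=\int_0^tT(u)\,du .$$

Branches are extended by zero to $r<0$. A family $\mathcal T$ of operators is *admissible* if all branches of all its members are one and the same function, increasing on $(0,\infty)$.

By Definition 1, $T(t)$ has the sign of $t$ outside the dead zone, and

$$r\le\varphi^\pm(r)\le r+2\kappa\quad(r>0),\qquad \tfrac12(|t|-\kappa)_+^2\le\Phi(t)\le\tfrac12t^2+\kappa|t|. \tag{3}$$

**Table 1.** Branches of some odd LST operators.

| Operator | $\varphi^+(r)=\varphi^-(r)$ for $r>0$ |
|---|---|
| soft | $r$ |
| hard | $r+\kappa$ |
| MCP, $\gamma>1$ | $\min\{\gamma r/(\gamma-1),\ r+\kappa\}$ |
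| SCAD, $a>2$ | $\min\{\max\{r,\ ((a-1)r-\kappa)/(a-2)\},\ r+\kappa\}$ |

**Definition 3.** An *instance* over $\mathcal T$ consists of $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $1\le s<n$, $\tau>0$, and an operator $T_i\in\mathcal T$ with threshold $\kappa_i$ for each coordinate. It is *safe* if $\tau\|A\|^2<1$ and any $s$ columns of $A$ are independent. Put

$$W=I-\tau A^\top A,\qquad c=\tau A^\top b,\qquad v=Wx+c. \tag{4}$$

A vector $x$ is *LT-stationary* if $x\in\mathbb H_s(u)$ for some $u$ with $u_i\in T_i(v_i)$ for all $i$.

With a single operator and $\tau=1/\upsilon$, this is Definition 7 of [8] for least squares. Equivalently, $\|x\|_0\le s$ and

$$x_i\in T_i(v_i)\ \text{ if }x_i\ne0,\qquad \min|T_j(v_j)|\le|x|_{(s)}\ \text{ if }x_j=0. \tag{5}$$

Every pair $(W,c)$ with $0\prec W\prec I$ comes from a safe instance with $\tau=1$ and $\delta_n=\|W\|$. Indeed, take $A=(I-W)^{1/2}$ and $b=A^{-1}c$.

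**Lemma 1.** *Fix $n$, $s$ and the operators.*

(1) *Suppose $\|W\|\le\frac12$ and $x_i\in T_i(v_i)$ whenever $x_i\neq0$. Then $\|x\|\le2(\|c\|+\|(\kappa_i)_i\|)$. The same holds with the maximum norm and its induced matrix norm.*

(2) *The pairs $(W,c)$ with $\|W\|<\frac12$ that have no LT-stationary point form an open set.*

**Proof.** Part (1) follows from $|x_i|\le|v_i|+\kappa_i$. For (2), stationary points of a convergent sequence of pairs are bounded by (1). Their accumulation points are stationary for the limit pair, because $\mathbb H_s$ and the $T_i$ have closed graphs. □

## 3. Optimality conditions

### 3.1. Existence and non-existence

For a safe instance and $|S|=s$, define

$$E_S(v)=\tfrac12\langle v-c,W^{-1}(v-c)\rangle-\sum_{i\in S}\Phi_i(v_i),\qquad E=\min_{|S|=s}E_S. \tag{6}$$

**Lemma 2.** *For a safe instance, $E$ is coercive. Suppose no $T_i$ has a downward jump. Let $(S,v)$ minimize $E_S(v)$, and put $x=W^{-1}(v-c)$. Then for $i\in S$ and $j\notin S$,*

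$$x_i\in T_i(v_i),\qquad x_j=0,\qquad \Phi_i(v_i)\ge\Phi_j(v_j). \tag{7}$$

**Proof.** We have $\langle v,W^{-1}v\rangle\ge\|v\|^2\ge\|v_S\|^2$. Equality in both places means that $Av=0$ and $v$ is supported on $S$, so $v=0$. With (3), each $E_S$ is therefore bounded below by a positive definite quadratic form minus terms of linear growth.

At a minimizer, differentiation in $v_j$ gives $x_j=0$. The one-sided derivatives in $v_i$ give $T_i(v_i+)\le x_i\le T_i(v_i-)$, and the absence of downward jumps forces equality. Exchanging $i$ and $j$ in $S$ gives the last inequality. □

For non-existence we take $n=2$ and $s=1$. A *candidate on axis $i$* is a vector $x=x_ie_i$ with $x_i\in T_i(v_i)$, where $x_i=0$ is allowed. Every LT-stationary point is a candidate whose entry is not beaten in magnitude by all values of the other coordinate.

Let $\varphi_1,\varphi_2$ be branches of $T_1,T_2$. Changing the sign of a coordinate exchanges the two branches of its operator and preserves the spectrum of $W$. We may therefore assume that both are positive branches. Put

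$$r=v-(\kappa_1,\kappa_2)=c'+Wx .$$

In each construction below, $W\succeq0$ tends to zero and $c'$ tends to a point of $[0,\infty)^2$. By Lemma 1, every candidate then satisfies $r=c'+O(\|W\|)$ and $x_i\in\varphi_i(r_i)$.

**Lemma 3.** *There are arbitrarily small $W\succeq0$, with suitable $c$, for which no LT-stationary point exists in each of the following cases.*

(1) *$T_1=T_2$ has a branch $\varphi$ that is not increasing on $(0,\infty)$.*

(2) *Both branches are increasing, $\varphi_1$ is continuous at some $a_1>0$, and $p=\varphi_1(a_1)$ satisfies $\varphi_2(a_2-)<p<\varphi_2(a_2+)$ for some $a_2\ge0$.*

**Proof.** (1) Take $W=wI$ and $c'=(a,a)$, and let $w\to0$. The other coordinate of any candidate then has value $\varphi(a)$.

If $\varphi$ has a decreasing piece, choose $a$ inside it. A candidate has $r_i=a+wx_i>a$ in the same piece, so $x_i<\varphi(a)$.

Otherwise $\varphi$ has a downward jump at some $a_0>0$. Choose $a=a_0-w\varphi(a_0+)/2$. Since $x_i\ge\varphi(a_0+)-o(1)$, we get $r_i>a_0$. Hence $x_i\to\varphi(a_0+)$, while $\varphi(a)\to\varphi(a_0-)$, which is larger.

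(2) Let $Q=\varphi_2(a_2+)$ and $q=p/(4Q)$. Take

$$W=w\begin{pmatrix}1&q\\ q&q^2\end{pmatrix},\qquad c'=\big(a_1,\ a_2-wqp/2\big),\qquad w\to0 .$$

For every candidate, $\varphi_1(r_1)\to p$.

On axis 1 we have $r_2=a_2+wq(p/2+o(1))>a_2$. Thus $\varphi_2(r_2)\ge Q>x_1$.

On axis 2 we have $x_2\le Q+o(1)$, so $r_2\le a_2-wq(p/4-o(1))<a_2$. Thus $x_2\le\varphi_2(a_2-)<\varphi_1(r_1)$. □

The next lemma is the main obstruction. We state it for general scores $\sigma_i$, since it is used again in Section 4.

**Lemma 4.** *For $i=1,2$, let $\varphi_i$ be continuous on an open interval $J_i\subset(0,\infty)$. Let $\sigma_i$ be an increasing homeomorphism from $J_i$ onto a common interval $Y$, with inverse $g_i$. Put*

$$G_i(y)=\int_0^{g_i(y)}\varphi_i(r)\,dr .$$

*Suppose $G_1-G_2$ is not constant on $Y$. Then there are arbitrarily small $W\succeq0$, with suitable $c$, such that every candidate has $r\in J_1\times J_2$ and the other coordinate has the strictly larger score.*

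**Proof.** After exchanging the indices if necessary, there are $\eta>0$ and $y<y'$ in $Y$ with

$$G_1(y')-G_1(y)>(1+\eta)\big(G_2(y')-G_2(y)\big).$$

One half of $[y,y']$ inherits this inequality. Repeated bisection gives such intervals shrinking to a point $y^*\in Y$. All limits below are taken along this sequence.

Put $p_i=\varphi_i(g_i(y^*))>0$ and $\alpha_i=g_i(y')-g_i(y)$. The increment of $G_i$ is $\alpha_i(p_i+o(1))$. Hence, for some constant $\beta>0$, eventually

$$p_1\alpha_1-p_2\alpha_2\ge2\beta\alpha_1,\qquad \alpha_2=O(\alpha_1).$$

Let $h=\beta\alpha_1/(2p_1+2p_2)$, and define

$$R^1=\big(g_1(y')-h,\ g_2(y')+h\big),\qquad R^2=\big(g_1(y)+h,\ g_2(y)-h\big).$$

The vector $z=R^1-R^2=(\alpha_1-2h,\ \alpha_2+2h)$ satisfies $D:=p_1z_1-p_2z_2\ge\beta\alpha_1$. Therefore $W=zz^\top/D$ is positive semidefinite, $\|W\|=O(\alpha_1)$, and $W(p_1e_1-p_2e_2)=z$. The last identity allows us to set

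$$c'=R^1-p_1We_1=R^2-p_2We_2 .$$

For a candidate on axis $i$, $r$ tends to $(g_1(y^*),g_2(y^*))$, so $x_i\to p_i$. Consequently

$$r=R^i+(x_i-p_i)We_i=R^i+o(h).$$

On axis 1 this gives $\sigma_1(r_1)<y'<\sigma_2(r_2)$. On axis 2 it gives $\sigma_2(r_2)<y<\sigma_1(r_1)$. □

**Theorem 1.** *For a family $\mathcal T$ satisfying Assumption 1, the following are equivalent.*

(1) *Every safe instance over $\mathcal T$ has an LT-stationary point.*

(2) *For some $\varepsilon>0$, every safe instance with $n=2$, $s=1$, $\tau=1$ and $\delta_2\le\varepsilon$ has one.*

(3) *$\mathcal T$ is admissible.*

**Proof.** Clearly (1) implies (2).

Assume (3), with common branch $\varphi$, and take $(S,v,x)$ from Lemma 2. Put $r_i=(|v_i|-\kappa_i)_+$, so that $\Phi_i(v_i)=\int_0^{r_i}\varphi$. By (7), $r_j\le r_i$ for $i\in S$ and $j\notin S$. Hence

$$\min|T_j(v_j)|=\varphi(r_j-)\le\varphi(r_i-)\le|x_i|,$$

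and $x$ is LT-stationary. This proves (1).

Now suppose (3) fails. It suffices to find arbitrarily small $W\succeq0$ without a stationary point. By Lemma 1(2), we can then add a small multiple of $I$ and obtain a safe instance contradicting (2).

By Lemma 3(1), we may assume that all branches are increasing. Two of them, $\varphi_1$ and $\varphi_2$, differ. Their generalized inverses

$$g_i(y)=\inf\{r\ge0:\varphi_i(r+)\ge y\}$$

are continuous, vanish at $0$, and differ. The one-sided limits of the two branches at their breakpoints divide $(0,\infty)$ into finitely many open intervals. On one of them, say $Y$, the function $g_1-g_2$ is not constant.

On $Y$, each $g_i$ is either constant, when $Y$ lies within a jump of $\varphi_i$, or the inverse of a continuous increasing piece. If one of them is constant, the other is not, and Lemma 3(2) applies. Otherwise take $\sigma_i=\varphi_i$ in Lemma 4. Here $dG_i=y\,dg_i$, so $G_1-G_2$ is not constant on $Y$, and the lemma applies. □

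**Corollary 1.** *A single operator $T$ has an LT-stationary point on every safe instance if and only if it is odd and nondecreasing. Equivalently, $T$ is the proximal mapping of an even, proper, lower semicontinuous function.*

**Proof.** The first statement is Theorem 1. The second is the usual description of scalar proximal mappings, compare [15]. The proximal mapping of an even function is odd and monotone. Conversely, if $T$ is odd and nondecreasing, then $\Phi$ is even and convex. Define the penalty as $\Phi^*(x)-x^2/2$ on the closed set $\operatorname{ran}T$, and as $+\infty$ elsewhere. Its proximal mapping at $t$ is $\partial\Phi(t)\cap\operatorname{ran}T=T(t)$. □

**Corollary 2.** *Let $T_\lambda(t)=\lambda T(t/\lambda)$ and let $\lambda_1,\lambda_2>0$ be distinct. Every safe instance over $\{T_{\lambda_1},T_{\lambda_2}\}$ has an LT-stationary point if and only if $T$ is soft thresholding.*

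**Proof.** Soft thresholding has the branch $\varphi(r)=r$ for every threshold. Conversely, admissibility gives $\varphi(r)=\varphi(qr)/q$ for both branches of $T$, where $q>1$ is the ratio of the two scales. Iterating and using (3), we get $\varphi(r)=\lim_k q^{-k}\varphi(q^kr)=r$. □

Hard, SCAD, MCP and $\ell_p$ thresholding all depend on their threshold in this way. Thus existence is guaranteed for them with a common threshold, but not with coordinate-dependent thresholds.

**Remark 1.** The counterexamples extend to every $s$ and to $m<n$, with $\delta_{3s}$ arbitrarily small. Form the direct sum with two blocks, where $\eta>0$ is small and $N$ is large.

- The first block is $\sqrt{1-\eta}\,I_{s-1}$, with very large data. By (5), its coordinates are nonzero at any stationary point.
- The second is $\sqrt{1-\eta}\,U$, with zero data, where $U\in\mathbb R^{(N-1)\times N}$ and $U^\top U=I-\mathbf 1\mathbf 1^\top/N$. Since $|T(t)|\le2|t|$, the part $x'$ of a stationary point in this block satisfies $\|x'\|\le2(\eta+s/N)\|x'\|$, so it vanishes.

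A stationary point would therefore restrict to one of the two-dimensional instance.

**Remark 2.** For least squares and a fixed step size, the LTP-stationary points of [8] are exactly the LT-stationary points paired with their residuals. They are thus absent in the counterexamples. Moreover, if the splitting variable and the multiplier start at zero, the first ADMM subproblem is the instance itself. Inclusion (40) of [8] then has no solution, whatever the penalty parameter. Hence Theorem 2 of [8], read with the step size of the algorithm, does not hold for the whole LST class. There is no conflict with [7], which asserts only convergence to a neighborhood of the signal.

### 3.2. Complexity of deciding existence

**Theorem 2.** *Fix $\varepsilon>0$ and a finite family $\mathcal T$ that satisfies Assumption 1 and is not admissible. It is NP-hard to decide whether a safe instance over $\mathcal T$, with rational $A$ and $b$, $\tau=1$ and $\delta_n\le\varepsilon$, has an LT-stationary point.*

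**Proof.** The instance will be a direct sum of one block encoding a formula and many copies of a fixed counterexample.

*Step 1: the fixed block.* By Theorem 1 and Lemma 1(2), there is a rational pair $(W_0,c_0)$ with $0\prec W_0\prec\min\{\varepsilon,\frac12\}I$ and operators $T_1,T_2$ that has no stationary point for $s=1$. Since $x=0$ is not stationary,

$$\ell=\max_{i=1,2}\min|T_i(c_{0,i})|>0 .$$

Each $|T_i|$ takes each positive value only finitely often. After perturbing $c_0$, we may thus assume that $\ell$ is not the magnitude of a one-sided limit of $T_1$ at a breakpoint.

Let $t_0>0$ be the infimum of the positive arguments at which $T_1$ exceeds $\ell$, and let $p=T_1(t_0+)$. Assumption 1 and the choice of $\ell$ give the following properties near $t_0$:

- to the left of $t_0$, $0\le T_1<\ell$;
- to the right of $t_0$, $T_1$ is continuous and exceeds $\ell$;
- the values of $T_1(t)$ that are at least $\ell$ tend to $p$ as $t\to t_0$.

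*Step 2: a graph for the formula.* Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [16]. We may remove pure literals and assume that at least three clauses remain. Let $s$ be the number of variables plus the number of clauses. By repeating one clause if necessary, we make $s$ odd.

Introduce one vertex for each literal and each clause, and arrange the clauses in a cycle. Let $B$ be the symmetric matrix whose only nonzero entries are:

- $3$ between neighboring clauses;
- $1$ between a clause and each of its literals;
- $-1$ between complementary literals.

Its absolute row sums are at most $9$. Put $\theta_i=7$ for a clause, and let $\theta_i\ge1$ be the number of occurrences for a literal. Call a vertex set $Z$ *closed* if $(B\mathbf 1_Z)_i\ge\theta_i$ for all $i\in Z$.

For a clause, this inequality requires both neighbors and at least one of its literals to lie in $Z$. For a literal, it requires all its clauses to lie in $Z$ and its complement to lie outside. Hence a nonempty closed set contains every clause and yields a satisfying assignment. Conversely, the clauses together with the true literals of a satisfying assignment form a closed set of size $s$.

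*Step 3: the formula block.* Give every vertex the operator $T_1$. For a small rational $\eta>0$, put $W_1=\eta(10I+B)$, so that $0\prec W_1\preceq19\eta I$. Choose rational numbers $c_i$ with

$$\big|c_i-t_0+\eta p(\theta_i+\tfrac{19}2)\big|\le\eta p/10 .$$

If $x$ has support $Z$ in this block and its nonzero entries are within $p/100$ of $p$, then

$$v_i-t_0=\eta p\Big[(B\mathbf 1_Z)_i-\theta_i+\tfrac12-10\cdot\mathbf 1_{\{i\notin Z\}}+\epsilon_i\Big],\qquad|\epsilon_i|\le0.29 . \tag{8}$$

Thus $v_i<t_0$ for $i\notin Z$. For $i\in Z$, we have $v_i>t_0$ if $(B\mathbf 1_Z)_i\ge\theta_i$, and $v_i<t_0$ otherwise.

For such $x$, and for every stationary point by Lemma 1(1) in the maximum norm, $|v_i-t_0|\le C\eta$ with $C$ independent of $\eta$ and of the formula. Fix $\eta<\min\{\varepsilon,\frac12\}/19$ so small that the properties in Step 1 hold in this range, and that all values at least $\ell$ in this range lie within $p/100$ of $p$.

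The full instance consists of this block and $s+1$ copies of $(W_0,c_0)$, with sparsity level $s$. Its entries come from a fixed finite set of rationals.

*Step 4: satisfiable formulas.* Let $Z$ be a closed set of size $s$. By (8), the map $x_Z\mapsto T_1(v)_Z$ is continuous on the cube $[0.99p,1.01p]^Z$ and maps it into itself. By Brouwer's theorem it has a fixed point, whose entries exceed $\ell$. Extend it by zero. Every other coordinate has a value of magnitude at most $\ell$, so (5) holds.

*Step 5: unsatisfiable formulas.* Suppose $x$ is stationary. It vanishes on at least one of the $s+1$ copies, so (5) gives $|x|_{(s)}\ge\ell$. Thus $x$ has exactly $s$ nonzero entries, each of magnitude at least $\ell$.

In the formula block, these entries lie within $p/100$ of $p$ and have $v_i\ge t_0$. By (8) their index set is closed, and hence empty. Since $s$ is odd, some copy contains exactly one nonzero entry. By (5), the restriction of $x$ to this copy is stationary for $s=1$, a contradiction.

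Finally, a rational $A$ with $A^\top A=I-W$ can be computed in polynomial time. Use an $LDL^\top$ factorization, and write each pivot $a/a'=aa'/a'^2$ as a sum of rational squares through the binary expansion of $aa'$. Then take $b=A(A^\top A)^{-1}c$. □

## 4. Thresholding algorithm ranked by the primitive

### 4.1. Algorithm description

In the counterexamples, the failure comes from selecting coordinates by $|T_i(v_i)|$. We now allow other selection rules.

**Definition 4.** A *score* for $T$ is a continuous function $\sigma_T:\mathbb R\to[0,\infty)$ that vanishes on the dead zone and increases strictly to infinity on each side of it. Given a score for each operator, $x$ is *$\sigma$-stationary* if there is a set $S$ of size $s$ such that, for $i\in S$ and $j\notin S$,

$$x_i\in T_i(v_i),\qquad x_j=0,\qquad\sigma_{T_i}(v_i)\ge\sigma_{T_j}(v_j).$$

The primitive $\Phi_T$ is a score.

**Theorem 3.** *Suppose the operators in $\mathcal T$ satisfy Assumption 1 and have no downward jumps. Every safe instance has a $\sigma$-stationary point if and only if there is one strictly increasing function $\xi$ with $\sigma_T=\xi\circ\Phi_T$ for all $T\in\mathcal T$.*

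**Proof.** Sufficiency is Lemma 2.

For necessity, consider any branch $\varphi$ of any operator. Let $g(y)$ be the distance from the dead zone at which the score on that side equals $y$, and put $G(y)=\int_0^{g(y)}\varphi$. This function is continuous and strictly increasing, with $G(0)=0$.

Suppose two branches give different functions $G_1$ and $G_2$. Then $G_1-G_2$ is nonconstant on an interval of levels that avoids the breakpoints. Lemma 4 gives a pair $(W,c)$ without a $\sigma$-stationary point. The proof of Lemma 1(2) also applies to continuous scores, so this pair can be perturbed to a safe instance.

Hence all branches give the same $G$. This means $\Phi_T=G\circ\sigma_T$ for all $T$, and we take $\xi=G^{-1}$. □

This leads to the following method.

> **Algorithm 1** (Thresholding ranked by the primitive)
>
> **Input:** a safe instance and any $x^0$. For $k=0,1,\dots$:
>
> **Step 1:** Compute $v^k=x^k-\tau A^\top(Ax^k-b)$.
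>
> **Step 2:** Let $S^k$ index $s$ largest numbers among the $\Phi_i(v^k_i)$.
>
> **Step 3:** Choose $x^{k+1}_i\in T_i(v^k_i)$ for $i\in S^k$, and set the other entries to zero.

For a single odd operator, this amounts to truncating first and shrinking afterwards. For hard thresholding with thresholds $\kappa_i$, it ranks by $(v_i^2-\kappa_i^2)_+$.

### 4.2. Convergence analysis

**Theorem 4.** *Consider a safe instance. Suppose each $t\mapsto T_i(t)+\omega t$ is nondecreasing for some $0\le\omega<1$. Then Algorithm 1 satisfies*

$$E(v^k)-E(v^{k+1})\ge\frac{1-\omega}2\|v^{k+1}-v^k\|^2. \tag{9}$$

*The iterates are bounded, $\sum_k\|x^{k+1}-x^k\|^2<\infty$, and every accumulation point is $\Phi$-stationary.*

**Proof.** Put $\Delta=v^{k+1}-v^k$. Since $\Phi_i(t)+\omega t^2/2$ is convex,

$$\sum_{i\in S^k}\big[\Phi_i(v_i^{k+1})-\Phi_i(v_i^k)\big]\ge\langle x^{k+1},\Delta\rangle-\frac\omega2\|\Delta\|^2 .$$

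The quadratic part of (6) has gradient $x^{k+1}$ at $v^{k+1}$. Its increase from $v^k$ to $v^{k+1}$ is therefore

$$\langle x^{k+1},\Delta\rangle-\tfrac12\langle\Delta,W^{-1}\Delta\rangle\le\langle x^{k+1},\Delta\rangle-\tfrac12\|\Delta\|^2 .$$

Together with $E(v^k)=E_{S^k}(v^k)$ and $E\le E_{S^k}$, these two estimates give (9).

Boundedness and summability follow because $E$ is coercive and $W$ is invertible. For the last claim, pass to a convergent subsequence on which $S^k$ is constant, and use the closed graphs of the $T_i$. □

**Corollary 3.** *Under Assumption 1, every ILSTAT sequence on every safe instance over $\mathcal T$ satisfies $x^{k+1}-x^k\to0$ if and only if $\mathcal T$ is admissible.*

**Proof.** For an admissible family, $\Phi_i(v_i)<\Phi_j(v_j)$ implies that every value of $|T_i(v_i)|$ is below every value of $|T_j(v_j)|$. Each ILSTAT step is thus a step of Algorithm 1, and Theorem 4 applies with $\omega=0$.

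Otherwise take a counterexample from Theorem 1 with $\|W\|<\frac12$. The iterates are bounded, since $\|x^{k+1}\|\le\frac12\|x^k\|+C$. If a subsequence of the steps tended to zero, it would yield a stationary point. □

### 4.3. Short step sizes

Theorem 1 concerns all safe step sizes. For many non-admissible operators, a shorter step restores existence without changing the ranking.

**Theorem 5.** *Suppose each $T_i$ is continuous and $|T_i(t)|\le K(|t|-\kappa_i)_+$ for some $K\ge1$. Then every safe instance with $\tau\|A\|^2\le K^{-3}$ has an LT-stationary point.*

**Proof.** Put $\mu=\tau\|A\|^2\in(0,1)$, so that $W^{-1}\preceq(1-\mu)^{-1}I$. Take $(S,v,x)$ from Lemma 2, and fix $i\in S$ and $j\notin S$. We must show $|T_j(v_j)|\le|x_i|$, so we may assume $r=|v_j|-\kappa_j>0$.

Exchange $i$ and $j$ in $S$, and replace $v$ by $v+ae_i+a'e_j$. Minimality gives

$$0\le x_ia+\frac{a^2+a'^2}{2(1-\mu)}+\Phi_i(v_i)-\Phi_j(v_j+a').$$

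Choose $a=-(1-\mu)x_i$ and $a'=\operatorname{sign}(v_j)(1-\mu)r/\mu$. By (3), $\Phi_j(v_j+a')\ge r^2/(2\mu^2)$. Also

$$\Phi_i(v_i)\le\tfrac K2(|v_i|-\kappa_i)_+^2\le\tfrac K2x_i^2 .$$

Substitution yields $r^2/\mu\le(K-1+\mu)x_i^2\le Kx_i^2$. Hence $|T_j(v_j)|^2\le K^2r^2\le K^3\mu x_i^2\le x_i^2$. □

## 5. Numerical examples

The following examples have $n=2$ and $s=1$, and can be checked by hand. The first two use $\tau=1$, $A=(I-W)^{1/2}$ and $b=A^{-1}c$.

### 5.1. Hard thresholding with two thresholds

Take $\kappa_1=1$, $\kappa_2=2$ and

$$W=\begin{pmatrix}0.1&0.02\\0.02&0.01\end{pmatrix},\qquad c=\begin{pmatrix}1.35\\1.975\end{pmatrix},$$

so that $\delta_2<0.11$. The origin is not stationary, because $c_1>\kappa_1$. A nonzero candidate on axis 2 would have $x_2=1.975/0.99<\kappa_2$, which is impossible. The only candidate on axis 1 is $(1.5,0)$, and it is beaten by $T_2(v_2)=2.005$. So no LT-stationary point exists.

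The point $(1.5,0)$ is $\Phi$-stationary, since $1.5^2-1>2.005^2-4$.

### 5.2. A single continuous nondecreasing operator

Let $\kappa=1$. Let $T$ be soft thresholding for $t<0$ and MCP thresholding with $\gamma=2$ for $t>0$. Take

$$W=\begin{pmatrix}0.2&-0.14\\-0.14&0.1\end{pmatrix},\qquad c=\begin{pmatrix}-1.4\\1.184\end{pmatrix},$$

so that $\delta_2<0.3$. Since $T$ is 2-Lipschitz, each axis has exactly one candidate.

| Candidate $x$ | $v$ | $T(v)$ |
|---|---|---|
| $(-0.5,\ 0)$ | $(-1.5,\ 1.254)$ | $(-0.5,\ 0.508)$ |
| $(0,\ 0.46)$ | $(-1.4644,\ 1.23)$ | $(-0.4644,\ 0.46)$ |

Both candidates are beaten. Continuity and monotonicity are therefore not enough.

### 5.3. No step size works for all operators

Fix $K>2$ and $0<a\le2\kappa/(K-1)$. Let $T$ be odd, with the piecewise linear branch through $(0,0)$, $(a,Ka)$ and $(2a,2a)$ that equals $r$ for $r\ge2a$. It satisfies the hypotheses of Theorem 5.

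Take $A=I$, $1/K<\tau<1/2$ and $\tau b=(\kappa+a,\kappa+a)$. A candidate satisfies $v_i-(1-\tau)T(v_i)=\kappa+a$, which by (3) forces $v_i>\kappa$. With $r=v_i-\kappa$, we get

$$a=r-(1-\tau)\varphi(r)\le\tau r .$$

Hence $r>2a$ and $x_i=a/\tau$. This is less than the value $Ka$ of the other coordinate, so no LT-stationary point exists. The bound $K^{-3}$ in Theorem 5 thus cannot be replaced by any number larger than $K^{-1}$.

## 6. Conclusion

For safe least squares instances and piecewise strictly monotone LST operators, LT-stationary points are guaranteed exactly when all branches agree and increase. For every other finite family, deciding their existence is NP-hard under an arbitrarily strong RIP. When there are no downward jumps, ranking by the primitive restores existence, and it is the only score in the sense of Definition 4 that does, up to an increasing transformation.

Operators that are constant on an interval outside the dead zone are not covered. The best step bound in Theorem 5 remains undetermined between $K^{-3}$ and $K^{-1}$, and we make no claim about convergence of the outer ADMM loop with the new ranking.
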